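# On the Number of Time Samples Needed for Minimum Variance Beamforming with Stationary Gaussian Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

A minimum variance beamformer turns $J$ time samples from $n$ sensors into a map of source power. With independent Gaussian samples, the map can be estimated at the rate $J^{-1/2}$ once $J$ exceeds $n$ by a fixed factor. We determine what replaces $n$ when the samples are correlated in time and the spectrum varies with the spatial direction. The data are assumed to be zero-mean, stationary and Gaussian, with autocorrelations that satisfy a summability condition. The sensor covariance may be any invertible matrix, and the number of sources is unrestricted.

Two effective dimensions $n_2\le n_\infty$, both at least $n$, govern the problem. If $J$ exceeds $n_2$ by a fixed factor, a new beamformer, computed from a convex program, estimates the map at $p$ locations with relative error of order $\sqrt{\log(2p)/J}$, provided $\log p=o(J)$. It is asymptotically normal with an explicit variance. When the spectrum is also bounded below and $n=O(J)$, we prove three converses in the local minimax sense. The variance is optimal. The rate $J^{-1/2}$ is unattainable if $J\le n_2$. Finally, if $J$ falls short of $n_\infty$ by a fixed factor, no positive definite covariance estimator formed without the lead fields gives a beamformer that is consistent for all lead field matrices. Above $n_\infty$ such an estimator exists. Between the two thresholds, therefore, the map can be estimated efficiently, but not by thresholding or shrinking the sensor covariance.

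**Keywords:** MEG neuroimaging, vector-beamforming, high-dimensional time series, local asymptotic minimaxity, free probability

## 1. Introduction

Magnetoencephalography (MEG) measures the magnetic field of neuronal currents with an array of $n$ sensors placed around the head. The readings are modelled as

$$\mathbf Y(t)=\sum_{k=1}^pH_k\mathbf m_k(t)+\varepsilon(t),\qquad t=1,\dots,J,\tag{1.1}$$

where $H_k$ is the known lead field matrix of the $k$th candidate location, $\mathbf m_k(t)$ is the unknown moment there, and $\varepsilon(t)$ is noise. The linearly constrained minimum variance beamformer (Van Veen et al., 1997) examines one location at a time. If the sensor covariance $C$ were known, it would proceed in two steps.

- **Projection step.** For a lead field $H$, minimize the power of $W^T\mathbf Y(t)$ subject to $W^TH=I$. The minimizer and the minimum are
$$W=C^{-1}H(H^TC^{-1}H)^{-1},\qquad S(H)=\operatorname{tr}\{(H^TC^{-1}H)^{-1}\}.\tag{1.2}$$
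- **Mapping step.** Divide $S(H_k)$ by the baseline power $\sigma_0^2\operatorname{tr}\{(H_k^TH_k)^{-1}\}$, and display the resulting neuronal activity index over $k$.

We treat the divisor as known, so the index and the power $S(H)$ have the same relative error.

In practice $C$ must be estimated from a short, temporally correlated record. Zhang and Liu (2015) asked how the spatial dimension and the temporal correlations together limit the accuracy of the map. They also asked whether a better covariance estimator yields a better beamformer. For mixing processes with a fixed number of sources, they proved that thresholded beamformers approach their population version when $J\gg n^4\log n$. They noted that this is far more than empirical rules suggest. They also observed in simulations that a more accurate covariance estimator need not localize better.

Sharper results are available under additional structure. For independent Gaussian samples and a single-column lead field, the plug-in power is distributed as $S(H)\chi^2_{J-n+1}/J$, the real form of a result of Capon and Goodman (1970). A scalar correction then removes the bias. Recent work includes Hong et al. (2026) on the case $n>J$ with independent samples, and Cheng et al. (2026) on the optimality of sample matrix inversion. El Karoui (2010) and Rubio et al. (2012a,b) allow separable dependence, in which all spatial directions share one temporal covariance. Chen et al. (2016) allow general dependence but need sparsity. Liu et al. (2015) find limiting spectra for some non-separable time series. In MEG practice, dependence is handled through the product of bandwidth and duration (Brookes et al., 2008).

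Separability fails as soon as two sources have different spectra. To our knowledge, without separability or sparsity no consistent estimator of the map was available for $J$ proportional to $n$, and the required number of samples was unknown.

The present study settles both of Zhang and Liu's questions for stationary Gaussian data with summable autocorrelations, in the sense of Condition (A2) below. Let $R_k$ be the lag-$k$ autocovariance of the whitened process $C^{-1/2}\mathbf Y(t)$, and let $f$ be its spectral density. Define

$$n_2=\big\|\big(\operatorname{tr}(R_kR_l^T)\big)_{k,l\in\mathbb Z}\big\|,\qquad n_\infty=\max_\omega\operatorname{tr}f(\omega).\tag{1.3}$$

Then $n\le n_2\le n_\infty$, with equality for independent samples. The table summarizes our results. Each inequality in it is understood to hold by a fixed factor.

| Number of samples | Rate $J^{-1/2}$ attainable | Consistent beamformer from a covariance estimator |
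|---|---|---|
| $J>n_\infty$ | yes | yes |
| $n_2<J<n_\infty$ | yes | no |
| $J<n_2$ | no | no |

One procedure delivers every positive entry. The negative entries, and the optimality of the procedure's variance, also require a spectrum bounded below and $n=O(J)$. They are minimax statements over an arbitrarily small fixed neighborhood of any such process. The last column concerns positive definite estimators that are formed without the lead fields and must serve all lead field matrices.

Several ingredients come from earlier work. Weights of the form $1/(1-\text{leverage})$ were used by Niu et al. (2025) to remove inversion bias in random row sampling. Our criterion contains the determinant of restricted maximum likelihood (Patterson and Thompson, 1971). The main external tool is the comparison of Gaussian matrices with free operators due to Bandeira et al. (2023). We combine it with a factorization in the style of Lehner (1999), applied to an analogue of the Bethe Hessian (Saade et al., 2014). Weak spikes in random directions and perturbations of spectral moments are established devices in lower bounds (Onatski et al., 2013; Verzelen and Gassiat, 2018; Kong and Valiant, 2018).

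Section 2 describes the procedure and Section 3 gives its theory. Section 4 treats beamformers built from other covariance estimators. Sections 5, 6 and 7 contain examples, a discussion and the proofs. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $\langle A,A'\rangle=\operatorname{tr}(A^TA')$. The symbol $\preceq$ denotes the positive semidefinite order. Integrals over frequency are averages over $[-\pi,\pi]$.

## 2. Methodology

Let $\mathbf Y=(\mathbf Y(1),\dots,\mathbf Y(J))$ be the $n\times J$ data matrix, with $J>n$. A lead field is any $n\times d$ matrix of rank $d$, where $d\in\{1,2,3\}$ is fixed.

### 2.1 Reweighting the time samples

Let the columns of $Q$ be an orthonormal basis of the null space of $\mathbf Y$. Put $m=\lceil J^{2/5}\rceil$. Let $\mathcal U$ be the space of symmetric $J\times J$ Toeplitz matrices whose entries vanish more than $m$ places from the diagonal. Define

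$$\hat U=\arg\max\big\{\log\det(Q^TUQ)-\operatorname{tr}U:\ U\in\mathcal U,\ Q^TUQ\succ0\big\}.\tag{2.1}$$

This is a concave maximization in $m+1$ variables. It requires $U$ to be positive only on the null space of the data, so $\hat U$ may be indefinite.

### 2.2 Beamforming

Let $\hat P$ be the upper left $n\times n$ block of

$$\begin{pmatrix}0&J^{-1/2}\mathbf Y\\J^{-1/2}\mathbf Y^T&-\hat U\end{pmatrix}^{-1},$$

and estimate the power by

$$\hat S(H)=\operatorname{tr}\{(H^T\hat PH)^{-1}\}.\tag{2.2}$$

The same $\hat P$ serves every location. If any of these quantities is undefined, set $\hat S(H)=1$.

When $\hat U$ is invertible, $\hat P=(\mathbf Y\hat U^{-1}\mathbf Y^T/J)^{-1}$. Taking $m=0$ would give $\hat U=(1-n/J)I$, the usual correction for independent samples.

In general, we will show that $\hat U$ approaches the Toeplitz matrix $U_0$ with symbol $1-h(\omega)$, where

$$h(\omega)=\operatorname{tr}f(\omega)/J.$$

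Frequency $\omega$ thus receives approximately the weight $1/(1-h(\omega))$. These weights are all finite and positive exactly when $J>n_\infty$. For $n_2<J<n_\infty$ some of them are negative, yet (2.2) remains stable.

### 2.3 Two sets of stimuli

For two experimental conditions, solve (2.1) separately for each and map the log-contrast $\log\{\hat S^{(1)}(H_k)/\hat S^{(2)}(H_k)\}$. The two conditions may have different temporal correlations.

## 3. Theory

Put

$$\Gamma_k=\mathbb E\,\mathbf Y(t+k)\mathbf Y(t)^T,\qquad C=\Gamma_0,\qquad R_k=C^{-1/2}\Gamma_kC^{-1/2},\qquad f(\omega)=\sum_{k\in\mathbb Z}R_ke^{-ik\omega}.$$

Limits are taken as $J\to\infty$. The dimensions, the process and the lead fields may depend on $J$, while the constants $K\ge1$ and $\epsilon\in(0,1)$ are fixed. We assume:

**(A1):** $\mathbf Y(t)$ is a zero-mean stationary Gaussian process, and $C$ is invertible.

**(A2):** $\sum_k(1+|k|)^2\|R_k\|\le K$.

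These conditions do not restrict the condition number or the sparsity of $C$. In (1.1), the sources may be numerous and correlated, and the noise may be colored.

The norm $\|R_k\|$ is the largest canonical correlation between $\mathbf Y(t)$ and $\mathbf Y(t+k)$. For Gaussian processes it is at most $2\pi$ times the strong mixing coefficient (Kolmogorov and Rozanov, 1960). Hence the mixing condition of Zhang and Liu (2015) implies (A2) for Gaussian data.

Define a positive semidefinite operator $B$ on $\ell^2(\mathbb Z)$, and the normalized autocovariances $\Lambda_k$ of the ideal beamformer output, by

$$B_{kl}=\frac1J\operatorname{tr}(R_kR_l^T),\qquad\Lambda_k=\frac{W^T\Gamma_kW}{S(H)}.$$

Thus $\|B\|=n_2/J$. When $J>n_2$, put

$$\sigma_H^2=2\sum_{k,l}\big((I-B)^{-1}\big)_{kl}\operatorname{tr}(\Lambda_k\Lambda_l^T).\tag{3.1}$$

With $B$ replaced by zero, this is the variance formula of Bartlett (1946). For independent samples and $d=1$, it gives $\sigma_H^2/J=2/(J-n)$.

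### 3.1 Beamformer analysis when $J$ exceeds $n_2$

**Theorem 1** *Assume (A1), (A2) and $n_2\le(1-\epsilon)J$. The following statements hold uniformly over such processes and over the lead fields.*

*(1) With probability tending to one, (2.1) has a unique solution, and $\|\hat U-U_0\|=O(J^{-3/5}\log J)$.*

*(2) For lead fields $H_1,\dots,H_p$ with $\log p=o(J)$,*
$$\max_{k\le p}\left|\frac{\hat S(H_k)}{S(H_k)}-1\right|=O_p\left(\sqrt{\frac{\log(2p)}J}\right).$$

*(3) For any lead field $H$, the law of $\sqrt J\,\sigma_H^{-1}\{\hat S(H)/S(H)-1\}$ converges to $N(0,1)$.*

*(4) If also $n_\infty\le(1-\epsilon)J$, then with probability tending to one $\hat P$ is the inverse of the positive definite matrix $\mathbf Y\hat U^{-1}\mathbf Y^T/J$.*

Since $n_2\le Kn$, a number of samples proportional to $n$ always suffices. Applying part (2) twice gives the following result.

**Corollary 2** *Suppose that two recordings of length $J$ each satisfy the assumptions of Theorem 1, and that $\log p=o(J)$. Then the log-contrast map of Section 2.3 differs from its population version by $O_p(\sqrt{\log(2p)/J})$, uniformly over the $p$ locations.*

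### 3.2 Limits for arbitrary estimators

For the converses we need one more condition.

**(A3):** $f(\omega)\succeq I/K$ for all $\omega$, and $n\le KJ$.

Fix a reference process. Let $\mathcal N_\eta$ be the set of zero-mean stationary Gaussian processes whose autocovariances $\Gamma_k'$ satisfy

$$\sum_k(1+|k|)^2\,\big\|C^{-1/2}(\Gamma'_k-\Gamma_k)C^{-1/2}\big\|\le\eta,\qquad 0<\eta<1.$$

A prime marks a quantity computed under a member of $\mathcal N_\eta$. Let $w\ge0$ be a bounded, continuous, even loss function that is nondecreasing on $[0,\infty)$. For an estimator $\tilde S$, put

$$\mathcal R_\eta(\tilde S)=\sup_{\mathcal N_\eta}\mathbb E'\,w\big(\sqrt J\{\tilde S/S'(H)-1\}\big).$$

The estimator may use $H$, $\eta$ and the reference process. Let $\zeta$ denote a standard normal variable.

**Theorem 3** *Let the reference process satisfy (A1)–(A3), let $H$ be any lead field, and fix $\eta\in(0,1)$.*

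*(1) If $n_2\le(1-\epsilon)J$, then*
$$\liminf_{J\to\infty}\Big\{\inf_{\tilde S}\mathcal R_\eta(\tilde S)-\mathbb E\,w(\sigma_H\zeta)\Big\}\ge0.$$

*(2) If $\liminf n_2/J\ge1$, then $\inf_{\tilde S}\mathcal R_\eta(\tilde S)\to\sup w$. In particular, for every fixed $A>0$,*
$$\inf_{\tilde S}\sup_{\mathcal N_\eta}\mathbb P'\big(|\tilde S/S'(H)-1|>AJ^{-1/2}\big)\to1.$$

**Corollary 4** *Assume (A1)–(A3). An estimator with relative error $O_p(J^{-1/2})$, uniformly over $\mathcal N_\eta$ for some fixed $\eta$, exists if and only if $\limsup n_2/J<1$. In that case (2.2) attains the bound of Theorem 3:*
$$\lim_{\eta\to0}\limsup_{J\to\infty}\big|\mathcal R_\eta(\hat S(H))-\mathbb E\,w(\sigma_H\zeta)\big|=0.$$

**Remark 5** Under (A1)–(A3), Lemma 8 shows that $\sigma_H^2/J$ lies between two constant multiples of $1/(J-n_2)$, with constants depending only on $K$. Thus $J-n_2$ takes the place of the residual degrees of freedom $J-n$ at every location.

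## 4. Other covariance estimator-based beamformers

A positive definite estimator $\tilde C$ defines the beamformer

$$\tilde S(H)=\operatorname{tr}\{(H^T\tilde C^{-1}H)^{-1}\}.\tag{4.1}$$

We begin with the standard choice $\tilde C=\mathbf Y\mathbf Y^T/J$.

**Proposition 6** *Assume (A1), (A2) and $J\ge2n_\infty$. The standard beamformer satisfies*
$$\frac{\tilde S(H)}{S(H)}=1-\frac1J\sum_k\operatorname{tr}(R_k)\operatorname{tr}(\Lambda_k)+O\big((n_\infty/J)^2\big)+O_p(J^{-1/2}).$$

The bias depends on the location through $\Lambda_k$, so in general no scalar correction removes it. The fixed-point equation behind this expansion is of a type known for independent columns with different covariances (Wagner et al., 2012).

By Theorem 1(4), a different covariance estimator removes the bias when $J$ exceeds $n_\infty$ by a fixed factor. The next theorem shows that this threshold is sharp.

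**Theorem 7** *Assume (A1)–(A3) and $n_\infty\ge(1+\epsilon)J$. For every $\eta\in(0,1)$ there is a $\gamma>0$ such that the following holds for all large $J$. Let $\tilde C$ be any positive definite matrix computed from the data without using the lead fields. Then there are a process in $\mathcal N_\eta$ and $n\times d$ matrices $H_0,H_1$ of rank $d$ such that*
$$S'(H_1)\ge(1+\gamma)S'(H_0)\qquad\text{and}\qquad\mathbb P'\big(\tilde S(H_1)\le\tilde S(H_0)\big)\ge\tfrac12-\eta.$$

The beamformer therefore ranks these two powers essentially no better than a coin toss. Its two relative errors cannot both tend to zero, even after the whole map is rescaled.

The theorem covers hard, generalized and adaptive thresholding, diagonal loading, and linear or nonlinear shrinkage, whenever the result is positive definite. Tuning constants may depend on the sensor data and on independent baseline data. Tuning rules that consult the lead fields are not covered.

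## 5. Examples

**Few sources in white noise.** Suppose that (1.1) has $q$ active sources and temporally white noise independent of them. Then $R_k$ has rank at most $3q$ for $k\ne0$, so $n\le n_2\le n_\infty\le n+3Kq$. The thresholds separate from $n$ by a fixed factor only when colored activity fills a positive fraction of the sensor space.

**A common spectrum.** Let $R_k=r_kI$ and $s=\sum_kr_k^2$. Then $n_2=ns$, and for $d=1$,

$$\frac{\sigma_H^2}J=\frac2{J/s-n}.$$

This is the Capon–Goodman variance with Bartlett's effective sample size $J/s$. For $r_k=a^{|k|}$ with $0<a<1$,

$$n_2=n\,\frac{1+a^2}{1-a^2},\qquad n_\infty=n\,\frac{1+a}{1-a}.$$

At $a=0.8$, these are about $4.56n$ and $9n$. The lower bounds apply here because $\mathcal N_\eta$ contains non-separable processes.

**Two spectra.** Suppose that the whitened channels are independent, that half of them have autocorrelation $r_k$, and that the rest are white. Then

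$$n_2=\frac n4\Big(s+1+\sqrt{(s-1)^2+4}\Big).$$

The leading bias in Proposition 6 is $-n/J$ for a lead field in the white half, and $-(s+1)n/(2J)$ for one in the colored half. Exchanging the two halves leaves $C$ unchanged. Two conditions with identical population maps can therefore show a systematic log-contrast under the standard beamformer. Corollary 2 shows that the proposed procedure removes this artifact.

## 6. Discussion and Conclusion

For stationary Gaussian recordings satisfying (A2) and (A3), two numbers describe how the spatial and temporal dimensions interact. The dimension $n_2$ marks the limit of estimation at the rate $J^{-1/2}$. The dimension $n_\infty$ marks the limit of first estimating the sensor covariance and then inverting it. They differ because the required correction gives negative weight to frequencies at which $\operatorname{tr}f(\omega)>J$. This makes precise one sense in which covariance estimation and beamforming are different problems.

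The results have several limits. They are asymptotic and assume Gaussian data, and we report no simulations. Their target is the population map (1.2), so any cancellation between sources in that map remains. The lower bounds allow weak additional activity with arbitrary topographies, and the matrices $H_0,H_1$ in Theorem 7 need not come from a head model. If the data are first projected onto a smaller beamspace, the theorems apply to the projected process. Finally, Theorem 3(2) does not exclude estimation at a slower rate when $J\le n_2$.

## 7. Proofs

Replacing $(\mathbf Y,H)$ by $(A\mathbf Y,AH)$, with $A$ invertible, changes none of $\hat U$, $\hat S$, $S$, $B$ and $\Lambda_k$. We therefore take $C=I$. Constants depend only on $K$, $\epsilon$ and quantities declared to be fixed. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $o(J^{-a})$ for every $a$.

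### 7.1 Preliminaries

Put $X=J^{-1/2}\mathbf Y$ and $\beta=\|B\|=n_2/J$. Let $Z_k$ be the $J\times J$ matrix with entries $(Z_k)_{st}=1\{s-t=k\}$, and let $\varpi_k=(1-|k|/J)_+$. For $g=\sum_kg_ke^{-ik\omega}$, write

$$\operatorname{Toep}(g)=\sum_kZ_k\otimes g_k,\qquad|||g|||=\sum_k(1+|k|)^2\|g_k\|.$$

This norm is submultiplicative. The stacked observations have covariance $\operatorname{Toep}(f)$.

For $n\times J$ matrices $F,F'$, define

$$[F,F']=\operatorname{cov}(\langle F,X\rangle,\langle F',X\rangle)=\frac1J\sum_k\langle F,R_kF'Z_k^T\rangle.$$

Then

$$|[F,F']|\le\frac KJ\min\big(\|F\|_F\|F'\|_F,\ \|F\|\,\|F'\|_*\big).\tag{7.1}$$

By Gaussian concentration, a function of $X$ that is $A$-Lipschitz in the Frobenius norm has sub-Gaussian deviations of scale $O(A/\sqrt J)$.

The linear maps

$$\mathcal T(A)=\mathbb EX^TAX=\frac1J\sum_k\langle R_k,A\rangle Z_k,\qquad\mathcal T^*(D)=\mathbb EXDX^T=\frac1J\sum_k\langle Z_k,D\rangle R_k\tag{7.2}$$

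preserve positivity and are adjoint to each other. The $Z_k$ are orthogonal with $\|Z_k\|_F^2=J\varpi_k$, so both maps have norm at most $\sqrt\beta$ with respect to the Frobenius norm. Moreover $\mathcal T^*(I)=I$, and $N:=\mathcal T(I)=\operatorname{Toep}(h)$ satisfies $0\preceq N\preceq(n_\infty/J)I$. Note that $U_0=I-N$.

Write $H=O\Xi$, where $O$ has orthonormal columns and $\Xi$ is invertible. Put $u=W/\sqrt{S(H)}$. Since $W=O\Xi^{-T}$, we have $\|u\|_F=1$ and $\Lambda_k=u^TR_ku$. Let $P$ be symmetric with $\Delta=O^T(P-I)O\succeq-I/2$. Expanding $(I+\Delta)^{-1}$ gives

$$\frac{\operatorname{tr}\{(H^TPH)^{-1}\}}{S(H)}-1=-\operatorname{tr}\{u^T(P-I)u\}+O(\|\Delta\|^2).\tag{7.3}$$

The linear term is at most $\|\Delta\|$ in absolute value.

Under the Fourier transform, $B$ becomes the integral operator $\mathcal B$ with the nonnegative kernel

$$\mathcal B(\omega,\omega')=\operatorname{tr}\{f(\omega)f(\omega')\}/J.$$

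The sequence $(\Lambda_k)$ becomes the function $\Lambda(\omega)=u^Tf(\omega)u$. Letting $\mathcal B$ act entrywise, put

$$b_j=\sum_{k,l}(B^j)_{kl}\langle\Lambda_k,\Lambda_l\rangle=\langle\Lambda,\mathcal B^j\Lambda\rangle_{L^2}.$$

Then $\sigma_H^2=2\sum_{j\ge0}b_j$ when $\beta<1$.

**Lemma 8** *Under (A1) and (A2), $n\le n_2\le n_\infty\le Kn$, $b_0\ge1/3$ and $0\le b_j\le K^2\beta^j$. If (A3) also holds, then $b_j\ge\beta^j/(3K^6)$.*

**Proof** We have $B_{00}=n/J$. The kernel of $\mathcal B$ has row integrals $h(\omega)$, so the Schur test gives $\beta\le\max h$. Also $\|f\|\le K$. The bounds $b_0\ge1/3$ and $b_j\le K^2\beta^j$ follow from $\operatorname{tr}\Lambda_0=1$ and $\|\Lambda_k\|_F\le\|R_k\|$.

Under (A3), $\operatorname{tr}\Lambda(\omega)\ge1/K$. The operator $\mathcal B^j$ is positive semidefinite and preserves nonnegative functions. Hence

$$b_j\ge\tfrac13\langle\operatorname{tr}\Lambda,\mathcal B^j\operatorname{tr}\Lambda\rangle\ge\frac1{3K^2}\langle1,\mathcal B^j1\rangle.$$

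The compact operator $\mathcal B$ has a unit eigenfunction $e\ge0$ with eigenvalue $\beta$. Its kernel is at most $K^2n/J\le K^2\beta$, so $e\le K^2\int e$ pointwise. Thus $\int e\ge K^{-2}$, and $\langle1,\mathcal B^j1\rangle\ge K^{-4}\beta^j$. ∎

### 7.2 Gaussian matrices and their free models

Let $L=A_0+\sum_ig_iA_i$, with real symmetric matrices $A_i$ of order $\nu$ and independent standard normal variables $g_i$. Its free model is

$$L_{\rm free}=A_0\otimes1+\sum_iA_i\otimes(l_i+l_i^*).$$

Here the $l_i$ are the creation operators on the full Fock space with vacuum $\Omega$, so $l_i^*l_j=\delta_{ij}$ and $l_i^*\Omega=0$. We write $\operatorname{vac}(\cdot)$ for the $\nu\times\nu$ matrix obtained by compressing an operator to $\mathbb C^\nu\otimes\Omega$.

Let $\sigma^2=\|\sum_{i\ge1}A_i^2\|$, and let $v^2$ be the operator norm of the covariance matrix of the entries of $L$. We use two results of Bandeira et al. (2023, Section 2).

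- For $s\ge0$, with probability at least $1-e^{-s^2}$, every eigenvalue of $L$ lies within $c\{(v\sigma)^{1/2}(\log\nu)^{3/4}+vs\}$ of the spectrum of $L_{\rm free}$. The constant $c$ is universal.
- For every smooth, compactly supported function $\varphi$, we have $\|\mathbb E\varphi(L)-\operatorname{vac}\varphi(L_{\rm free})\|\le c_\varphi v^2\sigma^2$.

Call $L$ *regular* if $\nu=O(J)$, $\|A_0\|=O(1)$, $v^2=O(1/J)$ and $\|L_{\rm free}^{-1}\|=O(1)$.

**Lemma 9** *Let $L$ be regular. There is a constant $c\ge2$ such that w.o.p. all eigenvalues of $L$ have modulus in $(1/c,c)$. Let $\varphi$ be a fixed smooth, compactly supported function equal to $1/x$ for $1/c\le|x|\le c$, so that $L^{-1}=\varphi(L)$ w.o.p.*

*(i) For deterministic $D$, the variable $\langle D,\varphi(L)-\operatorname{vac}L_{\rm free}^{-1}\rangle$ has mean $O(\|D\|_*/J)$ and sub-Gaussian deviations of scale $O(\|D\|_F/\sqrt J)$.*

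*(ii) Let $L,L'$ be regular and jointly Gaussian. For deterministic $D,D'$ of norm at most one, w.o.p.*
$$\big\langle D',\ L^{-1}DL'^{-1}-\operatorname{vac}(L_{\rm free}^{-1}DL_{\rm free}'^{-1})\big\rangle=O(J^{1/3}\log J).$$
*If $D'$ has rank one, the bound improves to $O(J^{-1/3}\log J)$.*

**Proof** We have $\sigma^2\le\nu v^2=O(1)$ and $\|L_{\rm free}\|\le\|A_0\|+2\sigma$. Choose $c$ so that the spectrum of $L_{\rm free}$ lies in $\{2/c\le|x|\le c/2\}$. The two cited results give the location of the eigenvalues and the mean in (i). The deviation bound follows from $\|\varphi(L)-\varphi(\tilde L)\|_F\le\|\varphi'\|_\infty\|L-\tilde L\|_F$.

For (ii), the matrix

$$\begin{pmatrix}L&\theta D\\\theta D^T&L'\end{pmatrix}$$

is regular for small $\theta>0$. By the Neumann series, the upper right block of its inverse is $-\theta L^{-1}DL'^{-1}+O(\theta^3)$ w.o.p. The same expansion holds for the free model. Part (i) therefore bounds the quantity in (ii) w.o.p. by

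$$O\big(\theta^2\|D'\|_*+\theta^{-1}\|D'\|_FJ^{-1/2}\log J\big).$$

Take $\theta=J^{-1/3}$ in general, and $\theta=J^{-1/6}$ when $D'$ has rank one. ∎

Now put

$$\mathcal X=\begin{pmatrix}0&X\\X^T&0\end{pmatrix},\qquad\mathcal S(D)=\mathbb E\,\mathcal XD\mathcal X.$$

On block diagonal matrices, $\mathcal S(\operatorname{diag}(A,D))=\operatorname{diag}(\mathcal T^*D,\mathcal TA)$. For real $t\ne0$, let $\tau=\sqrt{|t|}$ and $M=\operatorname{diag}(I_n,\operatorname{sign}(t)I_J)$. Define

$$L(t)=M+\tau\mathcal X+\tau^2\mathcal S(M)=\begin{pmatrix}(1+t)I&\tau X\\\tau X^T&\operatorname{sign}(t)(I+tN)\end{pmatrix}.\tag{7.4}$$

Let $P(t)$ be the upper left block of $L(t)^{-1}$. The matrix $P(-1)$ is $\hat P$ with $U_0$ in place of $\hat U$. Small positive values of $t$ will produce the lower bound.

Call $t$ *admissible* in either of two cases:

- $-1\le t<0$ and $\beta\le1-\epsilon$;
- $0<t\le1/(4K^2)$ and $n\le KJ$.

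For $0\le\rho\le1$, let $X_\rho=\rho X+\sqrt{1-\rho^2}\,X'$, where $X'$ is an independent copy of $X$. Let $L_\rho(t)$ be (7.4) formed from $X_\rho$.

**Lemma 10** *The matrix $L(t)$ is regular, uniformly over admissible $t$, and $\operatorname{vac}L(t)_{\rm free}^{-1}=M$. If $t,t'$ are admissible and have the same sign, and $D$ is block diagonal, then*
$$\operatorname{vac}\big\{L(t)_{\rm free}^{-1}\,D\,L_\rho(t')_{\rm free}^{-1}\big\}=\sum_{j\ge0}(\rho\tau\tau')^j\mathcal S^j(D).\tag{7.5}$$

**Proof** Write $\mathcal X=\sum_ig_iA_i$ and $\ell=\sum_iA_i\otimes l_i$. Then $\ell^*D\ell=\mathcal S(D)$. Since $M^2=I$,

$$L(t)_{\rm free}=(1+\tau\ell^*M)\,M\,(1+\tau M\ell).$$

The matrix $M$ commutes with block diagonal matrices, so $\|(M\ell)^j\|^2=\|\mathcal S^j(I)\|$.

For positive admissible $t$, we have $\|\mathcal S(I)\|\le K^2$, and hence $\|\tau M\ell\|\le1/2$.

For negative admissible $t$, we have $n\le J$. Each diagonal block of $\mathcal S^{j-1}(I)$ then has Frobenius norm at most $\beta^{(j-1)/2}\sqrt J$. By (7.2),

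$$\|\mathcal T(A)\|\le KJ^{-1/2}\|A\|_F,\qquad\|\mathcal T^*(D)\|\le KJ^{-1/2}\|D\|_F.$$

Thus $\|\mathcal S^j(I)\|\le K\beta^{(j-1)/2}$ for $j\ge1$.

In both cases the Neumann series for $(1+\tau M\ell)^{-1}$ converges and has bounded norm. This proves regularity.

Since $\ell^*$ annihilates $\mathbb C^{n+J}\otimes\Omega$,

$$L(t)_{\rm free}^{-1}(x\otimes\Omega)=\sum_{j\ge0}(-\tau M\ell)^j(Mx\otimes\Omega).$$

The $j$th term lies in level $j$ of the Fock space, and different levels are orthogonal. Level zero gives $\operatorname{vac}L(t)_{\rm free}^{-1}=M$. The creation operator $\ell_\rho$ associated with $X_\rho$ satisfies $\ell^*D\ell_\rho=\rho\mathcal S(D)$. Pairing equal levels gives (7.5). ∎

Let $\bar u$ be $u$ with $J$ zero rows appended. Define

$$\xi(t)=\sqrt J\operatorname{tr}\big\{\bar u^T(\varphi(L(t))-M)\bar u\big\},\qquad\kappa(t,t')=2\sum_{j\ge0}(tt')^{j+1}b_j.$$

Then $\xi(t)=\sqrt J\operatorname{tr}\{u^T(P(t)-I)u\}$ w.o.p., and $\kappa(-1,-1)=\sigma_H^2$.

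**Lemma 11** *Fix admissible numbers $t_1,\dots,t_r$ of the same sign. Let $\chi$ be a smooth function of $X$ with $\mathbb E\chi=0$ and $\sup_X\|\nabla\chi\|=O(1)$. Then $\chi$ and the $\xi(t_i)$ have bounded exponential moments of every fixed order. Under the probability measure proportional to $e^\chi d\mathbb P$, the characteristic function of $(\xi(t_i))_{i\le r}$ differs by $o(1)$ from that of the centered normal law with covariance $(\kappa(t_i,t_l))_{i,l\le r}$.*

**Proof** All these functions are $O(\sqrt J)$-Lipschitz, and $\mathbb E\xi(t_i)=O(J^{-1/2})$ by Lemma 9. This gives the moment bounds.

Let $x,y$ be the upper and lower blocks of $L(t)^{-1}\bar u$, and let $x',y'$ be those of $L_\rho(t')^{-1}\bar u$. With overwhelming probability, $\nabla\xi(t)=-2\tau\sqrt J\,xy^T$, and therefore

$$I_\rho:=\big[\nabla\xi(t)(X),\nabla\xi(t')(X_\rho)\big]=4\tau\tau'\sum_k\big\langle x^TR_kx',\ y^TZ_ky'\big\rangle.$$

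Put $z=\rho\tau\tau'$ and $\tilde B_{kl}=B_{kl}\varpi_l$. By (7.2),

$$\mathcal T^*\mathcal T(R_k)=\sum_l\tilde B_{kl}R_l,\qquad\mathcal T^*(Z_k)=\varpi_kR_k.$$

Apply Lemma 9(ii) and (7.5) with $D=\operatorname{diag}(R_k,0)$ and with $D=\operatorname{diag}(0,Z_k)$. With overwhelming probability, simultaneously for $|k|<J$,

$$x^TR_kx'=\big((I-z^2\tilde B)^{-1}\Lambda\big)_k+O(\|R_k\|J^{-1/4}),$$
$$y^TZ_ky'=z\varpi_k\big((I-z^2\tilde B)^{-1}\Lambda\big)_k+O(J^{-1/4}).$$

The left sides are $O(\|R_k\|)$ and $O(1)$ respectively, so the errors can be summed over $k$. Since $|B_{kl}|\le K\|R_k\|\|R_l\|$, Condition (A2) allows every $\varpi_k$ to be replaced by one at a total cost $O(1/J)$. Thus, w.o.p.,

$$I_\rho=4\tau\tau'z\,\|(I-z^2B)^{-1}\Lambda\|_{\ell^2}^2+o(1).$$

By (7.1), $I_\rho$ is always bounded. The approximation therefore holds in $L^2$, uniformly in $\rho$. The integral of its main term over $\rho\in[0,1]$ is

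$$2tt'\big\langle\Lambda,(I-tt'B)^{-1}\Lambda\big\rangle=\kappa(t,t').$$

Also $\|\nabla\xi(t)\|_*=O(\sqrt J)$ w.o.p. Hence (7.1) shows that $[\nabla\chi(X),\nabla\xi(t)(X_\rho)]\to0$ in $L^2$, uniformly in $\rho$.

We now use the Gaussian interpolation identity

$$\operatorname{cov}(F(X),G(X))=\int_0^1\mathbb E\,[\nabla F(X),\nabla G(X_\rho)]\,d\rho,$$

which underlies the normal approximations of Chatterjee (2009). Let $\xi=\sum_i\theta_i\xi(t_i)$ and $\Phi(s)=\mathbb Ee^{is\xi+\chi}$. Taking $F=e^{is\xi+\chi}$ and $G=\xi$ gives

$$\Phi'(s)=-s\sum_{i,l}\theta_i\theta_l\kappa(t_i,t_l)\,\Phi(s)+o(1),$$

uniformly for bounded $s$. Solve this equation and divide by $\Phi(0)\ge1$. ∎

### 7.3 The proposed beamformer

**Proof of Theorem 1.** We first show that $Q^TU_0Q\succ0$ w.o.p. Apply Lemmas 9 and 10 to $L(-\tau^2)$ on a grid of $\tau\in(0,1]$ with spacing $1/J$. The path is $O(1)$-Lipschitz in $\tau$ w.o.p., so it consists of invertible matrices. It starts at $\operatorname{diag}(I_n,-I_J)$. Therefore $L(-1)$ has exactly $n$ positive eigenvalues.

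Invertibility of $L(-1)$ forces $X$ to have rank $n$. By block elimination, $L(-1)$ is then congruent to $\operatorname{diag}(I_n,-I_n,-Q^TU_0Q)$. It follows that $Q^TU_0Q\succ0$.

Let $\Psi(U)$ be the criterion in (2.1), and put $\Pi(U)=Q(Q^TUQ)^{-1}Q^T$. In a symmetric direction $D$, the first and second derivatives of $\Psi$ are

$$\langle D,\Pi(U)-I\rangle\qquad\text{and}\qquad-\operatorname{tr}\{D\Pi(U)D\Pi(U)\}.$$

The lower right block of $L(-1)^{-1}$ is $-\Pi_0$, where $\Pi_0=\Pi(U_0)$. In particular, $\|\Pi_0\|=O(1)$ w.o.p.

Write $D\in\mathcal U$ as $a_0I+\sum_{k=1}^ma_k(Z_k+Z_{-k})$, and let $|a|$ be the Euclidean norm of its coefficients. For large $J$,

$$J|a|^2\le\|D\|_F^2\le2J|a|^2,\qquad\|D\|\le2\sqrt{m+1}\,|a|.$$

Apply Lemmas 9 and 10 to the $m+1$ basis matrices and to all their pairs. With overwhelming probability, for all $D\in\mathcal U$,

$$|\langle D,\Pi_0-I\rangle|=O(\sqrt m\,|a|\log J),$$
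$$\operatorname{tr}(D\Pi_0D\Pi_0)=\sum_{j\ge0}\langle D,(\mathcal T\mathcal T^*)^jD\rangle+O(m|a|^2J^{1/3}\log J)\ge\tfrac12J|a|^2.$$

If $\|U-U_0\|\,\|\Pi_0\|\le1/2$, then $Q^TUQ\succ0$ and $\Pi(U)\succeq\frac23\Pi_0$. At such a point, the second derivative of $\Psi$ is at most $-\frac29J|a|^2$.

Let $U_1\in\mathcal U$ be $U_0$ with the diagonals beyond the $m$th deleted. By (A2), $\|U_1-U_0\|\le Km^{-2}$. Hence $|\langle D,\Pi(U_1)-\Pi_0\rangle|=O(J|a|m^{-2})$. For $\|D\|=o(1)$, Taylor's formula now gives

$$\Psi(U_1+D)-\Psi(U_1)\le c|a|\big(\sqrt m\log J+Jm^{-2}\big)-\tfrac19J|a|^2.$$

The right side is negative on the sphere $|a|=c'J^{-4/5}\log J$ if $c'$ is large. The criterion is concave on its domain and strictly concave in this ball. It therefore has a unique maximizer over $\mathcal U$, which lies in the ball. This proves (1).

By (1) and the resolvent identity, w.o.p.

$$\|\hat P-P(-1)\|=O(J^{-3/5}\log J)=o(J^{-1/2}).$$

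Let $O_k$ be an orthonormal basis of the columns of $H_k$. Apply Lemma 9(i) to the at most $9p$ entries of the matrices $O_k^T(P(-1)-I)O_k$. Their maximum modulus is $O_p(\sqrt{\log(2p)/J})$, so (7.3) gives (2).

Equation (7.3) also gives $\sqrt J\{\hat S(H)/S(H)-1\}=-\xi(-1)+o_p(1)$. By Lemma 8, $\sigma_H$ is bounded away from zero and infinity. Lemma 11 with $\chi=0$ proves (3).

Under the hypothesis of (4), $U_0\succeq\epsilon I$. Hence $\hat U\succ0$ w.o.p., which proves (4).

The argument applies to every sequence of processes and lead fields satisfying the hypotheses. This gives the stated uniformity. ∎

**Proof of Proposition 6.** Put $\alpha=n_\infty/J\le1/2$. The continuous map

$$P\mapsto\big\{\mathcal T^*\big((I+\mathcal TP)^{-1}\big)\big\}^{-1}$$

sends $\{I\preceq P\preceq(1+2\alpha)I\}$ into itself. Let $P$ be a fixed point, and put $\Pi=(I+\mathcal TP)^{-1}$.

The Gaussian matrix $\tilde X=P^{1/2}X\Pi^{1/2}$ satisfies

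$$\mathbb E\tilde X\tilde X^T=I,\qquad\mathbb E\tilde X^T\tilde X=I-\Pi\preceq I/2.$$

Its map $\mathcal S$ therefore satisfies $\mathcal S^2(I)\preceq I/2$, and the factorization in Lemma 10 applies to $\tilde X$ at $t=-1$. The upper left block of the resulting inverse is

$$(\tilde X\Pi^{-1}\tilde X^T)^{-1}=P^{-1/2}(XX^T)^{-1}P^{-1/2}.$$

Lemma 9 gives $O^T\{(XX^T)^{-1}-P\}O=O_p(J^{-1/2})$.

Since $0\preceq\mathcal T(P-I)\preceq2\alpha N$, we have $\Pi=I-N+O(\alpha^2)$. Consequently,

$$P=I+\mathcal T^*(N)+O(\alpha^2)=I+\frac1J\sum_k\operatorname{tr}(R_k)R_k+O(\alpha^2+J^{-1}).$$

Substitute this into (7.3). ∎

### 7.4 The converses

Both converses use a prior on nearby processes, chosen so that the posterior is almost exactly Gaussian.

Fix $r$. For $i\le r$, take

- a number $\lambda_i\in[1,2]$;
- an $n\times d$ matrix $F_i$ with $\|F_i\|_F\le1$;
- an even scalar function $\psi_i\ge0$ and a $J\times J$ matrix $D_i\succeq0$ such that

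$$|||\psi_i|||+\|D_i-\operatorname{Toep}(\psi_i)\|_F\le a.\tag{7.6}$$

For $V=(V_1,\dots,V_r)$, with blocks of size $n\times d$, put

$$\Theta=\sum_i\psi_iV_iV_i^T,\qquad f_V=(I-f\Theta)^{-1}f,\qquad P_i=(\lambda_iI-XD_iX^T)^{-1}.$$

By a net argument, there is a constant $K_1$ with the following property. Any centered Gaussian $n\times J$ matrix whose entries have covariance norm at most $2K/J$ has norm at most $K_1$ w.o.p. Define

$$\mathcal E=\{\|X\|\le K_1\},\qquad\mathcal G=\Big\{\max_i\|V_i\|_F\le3+\sqrt{6K}\Big\}.$$

Let $\mathbb Q$ be the following law of $(X,V)$. Relative to the reference law $\mathbb P$, the matrix $X$ has density proportional to

$$1_{\mathcal E}\prod_i(\det P_i)^{d/2}\exp\big(\tfrac J2\langle F_i,P_iF_i\rangle\big).\tag{7.7}$$

Given $X$, all columns of $V$ are independent, and each column of $V_i-P_iF_i$ is $N(0,P_i/J)$.

**Lemma 12** *Assume (A1)–(A3). There is a constant $c$, depending only on $K$ and $r$, such that the following hold for $a<1/c$.*

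*(i) For $V\in\mathcal G$, the function $f_V$ is the spectral density of a process in $\mathcal N_{ca}$, and $f_V\succeq f$.*

*(ii) There is a prior on $\mathcal G$ with this property: if $V$ is drawn from the prior and the data are drawn from $f_V$, then the law of $(X,V)$ is within $ca+o(1)$ of $\mathbb Q$ in total variation. Moreover, $\mathbb Q(\mathcal G)\to1$.*

*(iii) On $\mathcal E$, the function $\frac d2\sum_i\log\det P_i$ equals a constant plus a function $\chi$ satisfying the hypotheses of Lemma 11.*

**Proof** On $\mathcal G$ we have $|||\Theta|||=O(a)$. The Neumann series shows that $|||f_V-f|||=O(a)$ and that $f_V$ has real Fourier coefficients. Also

$$f_V=f^{1/2}(I-f^{1/2}\Theta f^{1/2})^{-1}f^{1/2}\succeq f.$$

This proves (i).

For $V\in\mathcal G$, let $\tilde{\mathbb P}_V$ be the probability measure proportional to

$$\exp\Big(\frac J2\sum_i\langle V_i,XD_iX^TV_i\rangle\Big)\,d\mathbb P.$$

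Put $\mathbf D=\sum_iD_i\otimes V_iV_i^T$. Under $\tilde{\mathbb P}_V$, the stacked data are Gaussian with covariance

$$\tilde T=(I-\operatorname{Toep}(f)\mathbf D)^{-1}\operatorname{Toep}(f),$$

whose norm is at most $2K$ for small $a$. Since $f_V-f=f\Theta f_V$,

$$(I-\operatorname{Toep}(f)\mathbf D)(\operatorname{Toep}(f_V)-\tilde T)=\operatorname{Toep}(f\Theta f_V)-\operatorname{Toep}(f)\,\mathbf D\operatorname{Toep}(f_V).$$

Counting the indices that leave $\{1,\dots,J\}$ gives

$$\|Z_jZ_kZ_l-Z_{j+k+l}\|_F^2\le|j|+|l|.\tag{7.8}$$

We also have $\sum_k\|\Theta_k\|_F=O(a)$ and $\|\mathbf D-\operatorname{Toep}(\Theta)\|_F=O(a)$. These bounds show that $\|\operatorname{Toep}(f_V)-\tilde T\|_F=O(a)$. Because $\operatorname{Toep}(f_V)\succeq I/K$, Pinsker's inequality puts $\tilde{\mathbb P}_V$ within $O(a)$ of the stationary law in total variation.

Now consider the measure

$$\exp\Big\{-\frac J2\sum_i\big\langle V_i,(\lambda_iI-XD_iX^T)V_i\big\rangle+J\sum_i\langle F_i,V_i\rangle\Big\}\,dV\,\mathbb P(dX).$$

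Restricted to $\mathcal G$ and normalized, it consists of a prior on $V$ followed by $\tilde{\mathbb P}_V$. Under this law, $\mathcal E$ has probability tending to one.

Restricted to $\mathcal E$ and normalized, it equals $\mathbb Q$, by Gaussian integration. Under $\mathbb Q$, the event $\mathcal G$ has probability tending to one, because $\|P_i\|\le2$ and $n\le KJ$.

The two laws coincide conditionally on $\mathcal E\cap\mathcal G$, so their distance tends to zero. This proves (ii).

For (iii), let $\phi$ be smooth, with bounded derivative, and equal to the logarithm on $[1/2,3]$. Let $\chi$ be the centered version of

$$-\frac d2\sum_i\operatorname{tr}\phi\begin{pmatrix}\lambda_iI&XD_i^{1/2}\\D_i^{1/2}X^T&I\end{pmatrix}.$$

Its gradient is bounded in operator norm. The Schur determinant formula gives the required identity on $\mathcal E$. ∎

Below, $C_V=\int f_V$, and $S_V(H)$ is the power (1.2) computed from $C_V$.

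**Proof of Theorem 3.** Passing to subsequences, we may assume that every $b_j$ converges. By Lemma 8, $b_j\le K^{2j+2}$.

*Step 1: the family of priors.* Fix $r$, a small $\delta>0$ and $x\in[0,\infty)^r$. Put $t_i=i\delta$ and

$$\lambda_i=1+t_i,\qquad\psi_i=\frac{t_i}{1+t_ih},\qquad D_i=t_i(I+t_iN)^{-1},\qquad F_i=J^{-1/4}\sqrt{x_i}\,u.$$

For large $J$ we have $\|F_i\|_F\le1$. The identity

$$(I+t_iN)(\operatorname{Toep}(\psi_i)-D_i)=t_i\{\operatorname{Toep}(h)\operatorname{Toep}(\psi_i)-\operatorname{Toep}(h\psi_i)\}$$

and (7.8) give (7.6) with $a=O(r\delta)$. Write $\mathbb Q_x$ for the resulting law.

By (7.4), $P_i=P(t_i)$. For small $\delta$, the spectrum of $L(t_i)$ lies in $[1/2,2]$ on $\mathcal E$. The density (7.7) is therefore proportional to

$$1_{\mathcal E}\exp\Big(\chi+\frac12\sum_ix_i\xi(t_i)\Big).\tag{7.9}$$

After normalization, this density is bounded in $L^2(\mathbb P)$, by Lemma 11. Events of overwhelming probability under $\mathbb P$ thus remain so under $\mathbb Q_x$.

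Let $\kappa$ denote the limit of the matrix $(\kappa(t_i,t_l))_{i,l\le r}$. By Lemma 11, the vector $\xi=(\xi(t_i))_{i\le r}$ converges to $N(0,\kappa)$ under $\mathbb Q_0$, together with its exponential moments. The log-likelihood ratio of the data under $\mathbb Q_x$ and $\mathbb Q_0$ is therefore

$$\tfrac12x^T\xi-\tfrac18x^T\kappa x+o(1).$$

So the experiments indexed by $x$ converge to a Gaussian shift experiment with information matrix $\kappa/4$.

*Step 2: the power under the prior.* Let $A$ be a deterministic matrix of bounded norm. Lemmas 9 and 10, together with conditional Gaussian concentration for $V$, show that w.o.p. under $\mathbb Q_x$,

$$V_i^TAV_l=1\{i=l\}\frac{\operatorname{tr}A}JI_d+o(1),\qquad J^{1/4}V_i^TAO=\sqrt{x_i}\,u^TAO+o(1).\tag{7.10}$$

Using a grid of spacing $1/J$ and the Lipschitz continuity of $f$, these estimates hold simultaneously for all $A=f(\omega)$ and $A=f(\omega)f(\omega')$.

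The Woodbury formula gives $f_V=f+fVG^{-1}V^Tf$, where

$$G(\omega)=\operatorname{diag}(\psi_i(\omega)^{-1}I_d)-V^Tf(\omega)V=\operatorname{diag}(t_i^{-1}I_d)+o(1).$$

The last equality uses $\psi_i^{-1}=t_i^{-1}+h$.

Define $\mathcal A:L^2([-\pi,\pi];\mathbb C^{rd})\to\mathbb C^n$ by $\mathcal Ag=\int fVg$, and regard $G$ as a multiplication operator. Then $C_V=I+\mathcal AG^{-1}\mathcal A^*$, and so

$$C_V^{-1}=I-\mathcal A(G+\mathcal A^*\mathcal A)^{-1}\mathcal A^*.$$

By (7.10):

- the kernel of $\mathcal A^*\mathcal A$ is $\mathcal B(\omega,\omega')I_{rd}+o(1)$;
- $\mathcal A^*O$ has norm $O(J^{-1/4})$;
- the $i$th block of $J^{1/4}\mathcal A^*u$ is $\sqrt{x_i}\,\Lambda(\omega)+o(1)$.

Substituting into (7.3), we obtain

$$\sqrt J\Big\{\frac{S_V(H)}{S(H)}-1\Big\}=\sum_ix_i\big\langle\Lambda,(t_i^{-1}+\mathcal B)^{-1}\Lambda\big\rangle+o_p(1)=\mu^Tx+o_p(1).\tag{7.11}$$

Here $\mu_i=\sum_{j\ge0}(-1)^jt_i^{j+1}b_j$, and from now on $b_j$ denotes its limit.

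*Step 3: the least favorable direction.* For $y\in\mathbb R^r$, put $m_j=\sum_iy_it_i^{j+1}$. Then

$$\mu^Ty=\sum_j(-1)^jm_jb_j,\qquad y^T\kappa y=2\sum_jm_j^2b_j.$$

Choose $y$ to solve the Vandermonde system $m_j=(-1)^j$ for $0\le j<r$. For fixed $r$, its solution satisfies $y_i=O(\delta^{-r})$. Hence $m_j=O(\delta(r\delta)^{j-r})$ for $j\ge r$. It follows that

$$\sigma_{r,\delta}^2:=\frac{4(\mu^Ty)^2}{y^T\kappa y}\longrightarrow2\sum_{j<r}b_j\qquad\text{as }\delta\to0.\tag{7.12}$$

*Step 4: the risk.* Let $s$ range over a finite subset of $\mathbb R$. Put $x=x^0+sy$, where $x^0$ is large enough to make all these vectors nonnegative. Whatever $x^0$ is, the limit experiment is equivalent to observing $N(s,4/(y^T\kappa y))$. By (7.11), the quantity to be estimated is a constant plus $s\mu^Ty$.

We use two standard facts from the Hájek–Le Cam theory (van der Vaart, 1998, Chapters 8 and 9). First, on a finite parameter set, the lower limit of the minimax risks is at least the minimax risk of the limit experiment. Second, in the present Gaussian shift problem, the supremum of these minimax risks over finite sets is $\mathbb Ew(\sigma_{r,\delta}\zeta)$.

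For small $\delta$, Lemma 12 shows that all the priors are supported in $\mathcal N_\eta$. Passing from $\mathbb Q_x$ to the stationary laws changes each risk by at most $c_r\delta\sup w+o(1)$, where $c_r$ does not depend on $x$. The remainder in (7.11) and the factor $S_V(H)/S(H)=1+o_p(1)$ change it by $o(1)$, since $w$ is continuous and has a limit at infinity. Therefore

$$\liminf_{J\to\infty}\ \inf_{\tilde S}\mathcal R_\eta(\tilde S)\ge\mathbb Ew(\sigma_{r,\delta}\zeta)-c_r\delta\sup w.$$

Let $\delta\to0$ and then $r\to\infty$. In case (1), Lemma 8 shows that $2\sum_{j<r}b_j$ converges to $\lim\sigma_H^2$. In case (2), it gives $b_j\ge1/(3K^6)$ for every $j$, so the sum diverges.

For the probability statement, take $w$ equal to zero on $[-A,A]$ and equal to one outside $[-A-1,A+1]$. ∎

**Proof of Corollary 4.** Suppose that $\limsup n_2/J<1$. Uniformly over $\mathcal N_\eta$, for small $\eta$,

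$$\|C'-I\|+|||f'-f|||+\|B'-B\|=O(\eta).$$

The formula $W'=C'^{-1}O(O^TC'^{-1}O)^{-1}\Xi^{-T}$ also gives $\|\Lambda'-\Lambda\|_{\ell^2}=O(\eta)$. Thus Theorem 1 applies uniformly over $\mathcal N_\eta$, with adjusted constants, and $\sigma_H'=\sigma_H+O(\eta)$. This proves sufficiency and attainment.

If $\limsup n_2/J\ge1$, apply Theorem 3(2) along a subsequence. ∎

**Proof of Theorem 7.** Here $1/K\le n/J\le K$. The function $h(h-1)$ is even, has a bounded Lipschitz constant, and is at least $\epsilon$ at some frequency $\omega_0$. Let $\psi$ be the average of two Fejér kernels of sufficiently large fixed order, centered at $\pm\omega_0$. Then

$$\psi\ge0,\qquad|||\psi|||=O(1),\qquad\int\psi h(h-1)\ge\epsilon/2.$$

For a small fixed $\delta>0$, apply Lemma 12 with

$$r=1,\qquad\lambda_1=1,\qquad F_1=0,\qquad\psi_1=\delta\psi,\qquad D_1=\delta\operatorname{Toep}(\psi).$$

The density (7.7), once normalized, is again bounded in $L^2(\mathbb P)$. Put $H_1=V$. Let $H_0$ be independent of $(X,V)$, with independent $N(0,1/J)$ entries. We work under $\mathbb Q$.

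*The estimated powers.* Condition on $X$ and on any independent information used by $\tilde C$. The matrices $H_0$ and $H_1$ are then independent and centered Gaussian. Their columns have covariances $I/J$ and $P_1/J$, where

$$P_1=(I-\delta X\operatorname{Toep}(\psi)X^T)^{-1}\succeq I.$$

The ordered eigenvalues of $\tilde C^{-1/2}P_1\tilde C^{-1/2}$ therefore dominate those of $\tilde C^{-1}$. By rotation invariance, the laws of $H_1^T\tilde C^{-1}H_1$ and $H_0^T\tilde C^{-1}H_0$ can be coupled so that the first matrix dominates the second. Hence $\tilde S(H_1)$ is stochastically no larger than $\tilde S(H_0)$. The two are conditionally independent, so

$$\mathbb Q\big(\tilde S(H_1)\le\tilde S(H_0)\big)\ge\tfrac12.\tag{7.13}$$

*The true powers.* Under $\mathbb P$, the variable $J^{-1}\operatorname{tr}\{X\operatorname{Toep}(\psi)X^T\}$ has mean $\int\psi h+o(1)$ and variance tending to zero. It therefore concentrates at the same value under $\mathbb Q$. Expanding $P_1$ and using conditional Gaussian concentration, we find

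$$V^TV=\Big(\frac nJ+\delta\int\psi h\Big)I_d+O(\delta^2)+o_p(1),$$

and, uniformly in $\omega$,

$$V^Tf(\omega)V=h(\omega)I_d+O(\delta)+o_p(1).$$

On $\mathcal G$, we have $C_V^{-1}=I-\delta\int\psi fVV^Tf+O(\delta^2)$. Consequently,

$$H_1^TC_V^{-1}H_1=\Big(\frac nJ-\delta\int\psi h(h-1)\Big)I_d+O(\delta^2)+o_p(1).$$

The matrix $C_V-I$ is positive semidefinite and has bounded trace. Since $H_0$ is independent of $V$,

$$H_0^TC_V^{-1}H_0=\frac nJI_d+o_p(1).$$

For small $\delta$, it follows that $S_V(H_1)\ge(1+\gamma)S_V(H_0)$ with probability tending to one, where $\gamma=\delta\epsilon/(8K)$.

Combine this with (7.13) and Lemma 12(ii). Under the prior and the stationary laws, the two inequalities hold together with probability at least $1/2-O(\delta)-o(1)$. Choose $\delta$ so small that this exceeds $1/2-\eta$ for large $J$, and that the prior is supported in $\mathcal N_\eta$. Conditioning on $(V,H_0)$ then yields one process and one pair of lead fields with the stated properties. ∎
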